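# The minimax risk of fuzzy set estimators of a Hölder density at a point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy set estimator keeps each of $n$ i.i.d. observations with probability $\varphi(X_i)$ and uses only the number kept. We find the exact asymptotic minimax mean squared error for the density at a point, over all thinning functions $\varphi$ and all functions of the count, on a given Hölder ball of densities on $\mathbb R^d$ with any smoothness $\beta>0$. For $\beta\le2$, counting the observations in a ball is asymptotically optimal. For $\beta>2$ and $(d-2)\beta<4d$, the risk has the new order $n^{-4(\beta+d)/(4\beta+d^2+6d)}$. For $(d-2)\beta\ge4d$, it has order $n^{-\beta/(\beta+d)}$. The constant is explicit for $\beta\le2$ and is given by a variational problem otherwise. When $\beta>2$, neither compactly supported nor radially nonincreasing thinning functions attain the optimal rate. We also show that, for affine functionals on dominated convex models, the counts in a suitable $k$-cell fuzzy partition are worth at least $n^{1-1/k}$ complete observations, up to a universal factor in the risk. This exponent cannot be improved in general.

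*Key words and phrases.* Density estimation, fuzzy set, thinned point process, minimax constant, identical quantizers.

## 1 Introduction

Estimation of a density at a point from a complete sample has a well developed optimality theory. For a $\beta$-Hölder density on $\mathbb R^d$, the minimax mean squared error has order $n^{-2\beta/(2\beta+d)}$ (Stone, 1980). Optimal kernels were studied by Sacks and Ylvisaker (1981). Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2021) determined, within constant factors, the minimax risk of linear functionals on convex models.

Falk and Liese (1998) introduced an estimator that uses much less than the complete sample. Each observation is kept with probability equal to its degree of membership $\varphi(X_i)$ in a fuzzy set, and the number kept is rescaled. They proved asymptotic efficiency among estimators based on the randomly selected points. Fajardo, Ríos and Rodríguez (2012) obtained almost sure convergence and asymptotic normality for compactly supported $\varphi$, and uniform convergence under a further monotonicity condition. Fajardo (2014) proposed a criterion for choosing $\varphi$, at the classical rate of second order kernels. These works leave open how accurate an estimator based on one count can be, and which fuzzy set it should use.

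Two upper bounds were available. The usual fuzzy set estimator behaves like a nonnegative kernel estimator, so its rate stops improving at $n^{-4/(4+d)}$. The binary mechanism designed for local privacy by Rohde and Steinberger (2020), applied to a higher order kernel, also uses one count and has risk of order $n^{-\beta/(\beta+d)}$. The choice of a binary quantizer common to all observations was studied for a location parameter by Chen and Varshney (2010) and Kar et al. (2012). In the nonparametric results of Acharya et al. (2021) and Lau and Scarlett (2026), different observations may be encoded differently, so the statistician receives much more than a count.

Here we solve the minimax problem on Hölder balls, including the constant. The order of the risk is as follows.

| Range | Minimax risk from one count |
|---|---|
| I. $\beta\le2$ | $n^{-2\beta/(2\beta+d)}$ |
| II. $\beta>2$ and $(d-2)\beta<4d$ | $n^{-4(\beta+d)/(4\beta+d^2+6d)}$ |
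| III. $(d-2)\beta\ge4d$ | $n^{-\beta/(\beta+d)}$ |

Range II contains every $\beta>2$ in dimensions one and two. In this range both earlier bounds are suboptimal by a power of $n$, and the rate of the complete sample is unattainable. For example, when $d=1$ and $\beta=4$, both earlier bounds are $n^{-4/5}$, the optimal rate from one count is $n^{-20/23}$, and the complete sample gives $n^{-8/9}$.

The gain comes from deliberately counting distant observations. A constant background membership adds a known amount to the expected count, which can be subtracted. A hole in this background then acts as the negative part of a kernel, at a cost in variance.

Section 2 defines the estimators and their risks. Section 3 states the conditions and the three main results, the last of which concerns several counts and general functionals. The proofs are in the Appendix.

## 2 Fuzzy set estimators of the density function

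Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$. Let $V_1,\dots,V_n$ be i.i.d. uniform on $[0,1]$ and independent of the sample. A *thinning function* is a Borel function $\varphi:\mathbb R^d\to[0,1]$. The number of observations that it keeps is

$$\tau_n=\sum_{i=1}^n\mathbb 1\{V_i\le\varphi(X_i)\},$$

which is binomial $\mathcal B(n,\int\varphi f)$. We take the origin as the point of estimation.

**Definition 1.** A *fuzzy set estimator* of $f(0)$ is a statistic $\psi(\tau_n)$, where $\psi:\{0,\dots,n\}\to\mathbb R$. For a class $\mathcal F$ of densities, put

$$R_n=\inf_{\varphi,\psi}\ \sup_{f\in\mathcal F}\ \mathbb E_f\big(\psi(\tau_n)-f(0)\big)^2 .$$

**Remark 1.** Both $\varphi$ and $\psi$ may depend on $n$ and $\mathcal F$. The estimator of Fajardo et al. (2012) is the case where $d=1$, $\varphi$ is a rescaling of a fixed compactly supported function, and $\psi(\tau)=\tau/(n\int\varphi)$.

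**Definition 2.** A *fuzzy partition with $k$ cells* of a measurable space consists of measurable functions $\varphi_1,\dots,\varphi_k\ge0$ with sum one. Each $X_i$ is independently assigned to cell $j$ with probability $\varphi_j(X_i)$. For a real functional $T$ on a model $\mathcal P$, let $R_{n,k}(T)$ be the minimax mean squared error over all such partitions and all functions of the $k$ cell counts. Let $R_m^*(T)$ be the minimax mean squared error from $m$ complete observations.

Definition 1 corresponds to $k=2$.

## 3 Main results

For $\beta>0$, put $\ell=\lceil\beta\rceil-1$ and $\alpha=\beta-\ell\in(0,1]$. For $w\in C^\ell(\mathbb R^d)$, let

$$|w|_\beta=\sup_{x\ne y}\frac{\|D^\ell w(x)-D^\ell w(y)\|}{|x-y|^\alpha},$$

where $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the associated operator norm of multilinear forms. We use the following conditions.

**(C1)** $\mathcal F$ consists of all probability densities on $\mathbb R^d$ with $|f|_\beta\le L$ and $f(0)\le A$. Here $L>0$ and $0<A\le A_*$, where $A_*$ is the supremum of $f(0)$ over densities with $|f|_\beta\le L$.

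**(C2)** The thinning function satisfies $\varphi(x)\to\inf\varphi$ as $|x|\to\infty$.

**(C3)** $\mathcal P$ is a convex set of densities with respect to a $\sigma$-finite measure, and $T:\mathcal P\to\mathbb R$ is affine.

The number $A_*$ is finite by Lemma 1 below, and $A=A_*$ gives the whole Hölder ball. Condition (C2) holds for every compactly supported $\varphi$ and every radially nonincreasing $\varphi$.

We now define the constants. Let $\omega_d$ be the volume of the unit ball, and let $\mathcal W$ be the set of compactly supported $w$ with $|w|_\beta\le1$. For $M>0$ and $c\ge0$, put

$$J_{M,c}(w)=w(0)-M\int w^+-c\int w^-,\qquad B(M,c)=\sup_{w\in\mathcal W}J_{M,c}(w),\qquad b(\varepsilon)=B(1,\varepsilon).$$

Let $\gamma_\beta=1$ for $\beta\le1$ and $\gamma_\beta=2^{\beta-2}/\beta$ for $1<\beta\le2$. With $\sigma=\omega_d^{-2/d}/(2d+4)$ and $\Delta$ the Laplacian, put

$$\kappa=\begin{cases}\dfrac{d\,\gamma_\beta}{d+\beta}\,\omega_d^{-\beta/d},&\beta\le2,\\[3mm] \sup\Big\{\sigma\Delta g(0)-\displaystyle\int g:\ g\in\mathcal W,\ g\ge0,\ g(0)=0\Big\},&\beta>2.\end{cases}\tag{3.1}$$

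Define $s$ and $\Gamma$ in the three ranges by

$$\begin{array}{lll}
\text{I.}& s=\beta,&\Gamma=\kappa A^{\beta/d};\\[2mm]
\text{II.}& s=\dfrac{2(\beta+d)}{d+2},&\Gamma=\kappa\,(A+c_*)^{s/d}\,c_*^{-(\beta-s)/d},\quad c_*=A\,\dfrac{\beta-s}{2s-\beta};\\[3mm]
\text{III.}& s=\beta/2,&\Gamma=\inf_{\varepsilon>0}\varepsilon^{\beta/(2d)}b(\varepsilon).
\end{array}$$

In range II we have $\beta/2<s<\beta$, so $c_*>0$.

**Theorem 1.** *Under (C1), for every $d\ge1$ and $\beta>0$, we have $0<\Gamma<\infty$ and*

$$\lim_{n\to\infty}n^{2s/(2s+d)}R_n=\Big(1+\frac d{2s}\Big)\Big(\frac{2s}{d}L^2\Gamma^2\Big)^{d/(2s+d)}.\tag{3.2}$$

*The limit is attained, for suitable thinning functions, by estimators of the form $(M_n+c_n)\tau_n/n-c_n$.*

**Theorem 2.** *Assume (C1).*

*(i) If $\beta\le2$, the limit (3.2) is attained by $M_n\tau_n/n$, where $\varphi$ is the indicator of the centred ball of volume $1/M_n$ and*

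$$M_n=A^{-1}\big(2\beta L^2\Gamma^2n/d\big)^{d/(2\beta+d)}.$$

*(ii) If $\beta>2$ and only thinning functions satisfying (C2) are allowed, the minimax risk lies between two positive multiples of $n^{-4/(4+d)}$. It therefore exceeds $R_n$ by a power of $n$.*

**Theorem 3.** *Under (C3), for all $n\ge1$ and $k\ge2$,*

$$R_{n,k}(T)\le100\,R^*_{\lfloor n^{1-1/k}\rfloor}(T).$$

*The exponent is sharp. If $\mathcal P$ consists of the laws on $\mathbb Z$ with second moment at most one and $T$ is the mean, then $R_m^*(T)\le1/m$, whereas*

$$R_{n,k}(T)\ge\frac{1}{1600}\,n^{-(1-1/k)}.$$

**Remark 2.** For $\beta>2$, the thinning functions attaining the constant come from a minimax theorem. The rate can be attained by a simple one. Let $d=1$, $2<\beta\le4$, $n\ge2$ and $h=n^{-3/(4\beta+7)}$, and take

$$\varphi(x)=\begin{cases}1,&|x|\le h,\\0,&h<|x|\le h^{2/3},\\h,&|x|>h^{2/3},\end{cases}\qquad \psi(\tau_n)=\frac{\tau_n/n-h}{2h-2h^{5/3}} .$$

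The function $\varphi-h=\mathbb 1\{|x|\le h\}-h\mathbb 1\{|x|\le h^{2/3}\}$ has integral $2h-2h^{5/3}$, and its moments of orders one, two and three vanish. By Taylor's formula the bias is $O(h^{2(\beta+1)/3})$. The variance is $O(1/(nh))$, since $\int\varphi f=O(h)$. Hence the risk is $O(n^{-(4\beta+4)/(4\beta+7)})$.

**Remark 3.** For the density at a point, three cells recover the rate of the complete sample. Let $K_h$ be a bounded, compactly supported kernel of order $\ell$, rescaled to bandwidth $h$. Give two cells the memberships $K_h^\pm/\|K_h\|_\infty$. The difference of their counts, multiplied by $\|K_h\|_\infty/n$, has bias $O(h^\beta)$ and variance $O(1/(nh^d))$. By Theorem 3, no fixed number of cells suffices for all affine functionals.

## Appendix: Proofs

The letter $C$ denotes finite positive constants that do not depend on $n$. A *cutoff* is a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ equal to one near the origin, and $\chi_r=\chi(\cdot/r)$. We use two classical results.

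*Minimax theorem* (Fan, 1953). Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $F:\mathcal K\times\mathcal Y\to\mathbb R$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_{\mathcal K}\sup_{\mathcal Y}F=\sup_{\mathcal Y}\min_{\mathcal K}F$.

*Van Trees inequality with a squared cosine prior* (see Gill and Levit, 1995). Consider a smooth family of positive probabilities on a finite set, indexed by an interval of length $\delta$. If its Fisher information is at most $I$, every estimator of the parameter has maximal mean squared error at least $(I+4\pi^2/\delta^2)^{-1}$.

The proof of Theorem 1 compares $R_n$ with

$$\rho_n=\inf_{M>0,\ c\ge0}\Big\{L^2B(M,c)^2+\frac{M(A+c)}n\Big\}.$$

Lemmas 1–3 evaluate $\rho_n$, and Lemma 4 bounds the risk of an arbitrary estimator from below.

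**Lemma 1.**

*(a) If $w\in L^1$ and $|w|_\beta\le1$, then $\max_{j\le\ell}\|D^jw\|_\infty\le C(1+\|w\|_1)^{\beta/(\beta+d)}$, with $C$ depending only on $\beta$ and $d$. Moreover, $\limsup_{r\to\infty}|\chi_rw|_\beta\le|w|_\beta$ for every cutoff $\chi$.*

*(b) For each $\delta>0$ there is a cutoff $\chi$ such that $|\chi_ru|_\beta$ and $|(1-\chi_r)u|_\beta$ are at most $(1+\delta)|u|_\beta$, for all $r>0$ and all $u$ whose derivatives of orders $0,\dots,\ell$ vanish at the origin.*

*(c) If $0<A'<A_*$, there is a compactly supported density $f_0$ with $|f_0|_\beta<L$ and $f_0(0)>A'$ that equals a polynomial of degree at most $\ell$ near the origin.*

**Proof.** (a) On the ball of radius $r$ around $x$, the Taylor polynomial of $w$ at $x$ has $L^1$ norm at most $\|w\|_1+Cr^{\beta+d}$. Equivalence of norms on polynomials gives

$$r^{j+d}\|D^jw(x)\|\le C(\|w\|_1+r^{\beta+d}).$$

Take $r=(1+\|w\|_1)^{1/(\beta+d)}$ to obtain the first assertion. By Leibniz's rule, $D^\ell(\chi_rw)=\chi_rD^\ell w+E_r$, where $E_r$ and $DE_r$ are uniformly $O(1/r)$. The $\alpha$-Hölder constant of $\chi_r$ is $O(r^{-\alpha})$, and the second assertion follows.

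(b) Assume $|u|_\beta=1$, so that $\|D^ju(x)\|\le C|x|^{\beta-j}$ for $j\le\ell$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Put $\chi(x)=\zeta(\xi\log|x|)$ with $0<\xi<1$. Then $\|D^j\chi_r(x)\|\le C\xi|x|^{-j}$ for $1\le j\le\ell+1$, uniformly in $r$. For $0<|y|\le|x|$,

$$|\chi_r(x)-\chi_r(y)|\,\|D^\ell u(y)\|\le C\xi|y|^\alpha\log\Big(1+\frac{|x-y|}{|y|}\Big)\le C\xi|x-y|^\alpha .$$

Thus $\chi_rD^\ell u$ has $\alpha$-Hölder constant at most $1+C\xi$.

The sum $E$ of the other Leibniz terms satisfies $\|E(x)\|\le C\xi|x|^\alpha$ and $\|DE(x)\|\le C\xi|x|^{\alpha-1}$. Using the first bound when $|x-y|>|x|/2$ and the second otherwise, we see that its $\alpha$-Hölder constant is at most $C\xi$. The same argument applies to $1-\chi_r$. Choose $\xi$ small.

(c) Start with a density satisfying $|f|_\beta\le L$ and $f(0)>A'$. Replace it by $t^df(t\,\cdot)$ with $t<1$ close to one, truncate it using (a), and normalize. We may therefore assume that $f$ has compact support and $|f|_\beta<L$.

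Let $P$ be its Taylor polynomial of degree $\ell$ at the origin. By (b), the function $P+(1-\chi_r)(f-P)$ has seminorm at most $(1+\delta)|f|_\beta<L$ for small $\delta$. It is nonnegative for small $r$, and its integral tends to one as $r\to0$. Normalize it to obtain $f_0$. □

The dilation $S_Hw=H^\beta w(\cdot/H)$ maps $\mathcal W$ onto itself, and

$$J_{M,c}(S_Hw)=H^\beta J_{MH^d,\,cH^d}(w),\qquad B(M,c)=M^{-\beta/d}\,b(c/M).\tag{A.1}$$

By applying a small dilation to a nonnegative bump, fix $w^\circ\in\mathcal W$ with $w^\circ\ge0$ and $J_{1,0}(w^\circ)>0$.

**Lemma 2.**

*(a) The function $b$ is nonincreasing, is finite and continuous on $(0,\infty)$, and satisfies $\inf b>0$.*

*(b) If $\beta\le2$, then $b(\varepsilon)\to b(0)=\kappa$ as $\varepsilon\downarrow0$. Moreover, if $U$ is the centred ball of volume $1/M$, then for all $w\in C^\ell(\mathbb R^d)$,*

$$\Big|M\int_Uw-w(0)\Big|\le\kappa M^{-\beta/d}|w|_\beta.\tag{A.2}$$

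*(c) If $\beta>2$ and $\nu=(\beta-2)/(d+2)$, then $0<\kappa<\infty$ and $\varepsilon^\nu b(\varepsilon)\to\kappa$ as $\varepsilon\downarrow0$.*

*(d) Let $0<\delta<1$, $M_n\to\infty$ and $\delta\le c_n\le CM_n$. Along a subsequence there are $w_n\in\mathcal W$ whose supports shrink to the origin and which satisfy $J_{M_n,c_n}(w_n)\ge(1-\delta)B(M_n,c_n)$.*

**Proof.** (a) By Lemma 1(a),

$$J_{1,\varepsilon}(w)\le C(1+\|w\|_1)^{\beta/(\beta+d)}-\min(1,\varepsilon)\|w\|_1,$$

so $b(\varepsilon)<\infty$ for $\varepsilon>0$. As a supremum of nonincreasing affine functions, $b$ is nonincreasing and convex, hence continuous on $(0,\infty)$. Also $b\ge J_{1,0}(w^\circ)$.

(b) We have

$$|w(x)+w(-x)-2w(0)|\le2\gamma_\beta|x|^\beta|w|_\beta .$$

This is immediate for $\beta\le1$. For $1<\beta\le2$, integrate $\langle\nabla w(tx)-\nabla w(-tx),x\rangle$ over $t\in[0,1]$. Averaging over $U$ proves (A.2), and hence $b(0)\le\kappa$.

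For the converse, $u(x)=\gamma_\beta|x|^\beta$ satisfies $|u|_\beta\le1$. This is clear for $\beta\le1$, and for $1<\beta\le2$ it amounts to

$$\big||x|^{\alpha-1}x-|y|^{\alpha-1}y\big|\le2^{1-\alpha}|x-y|^\alpha .$$

For fixed $|x|$ and $|y|$, the square of the left side is affine in $\langle x,y\rangle$, and that of the right side is concave. It therefore suffices to check collinear vectors, where the inequality follows from the concavity of $t^\alpha$.

Take $w=\chi_r(\gamma_\beta\omega_d^{-\beta/d}-u)$, with $\chi$ from Lemma 1(b). For large $r$ we have $J_{1,0}(w)=\kappa$ and $|w|_\beta\le1+\delta+O(r^{-\beta})$. Thus $b(0)=\kappa$. Exchanging the suprema over $\varepsilon$ and $w$ gives $b(\varepsilon)\uparrow b(0)$.

(c) Put $\eta=\varepsilon^{2/(d+2)}$. By (A.1),

$$\varepsilon^\nu b(\varepsilon)=\Phi(\eta):=\sup_{w\in\mathcal W}I_\eta(w),\qquad I_\eta(w)=\frac{w(0)}\eta-\eta^{-1-d/2}\int w^+-\int w^- .$$

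*Upper limit.* For $\eta\le1$, choose $w=w_\eta\in\mathcal W$ with $I_\eta(w)\ge\max(0,\Phi(\eta)-\eta)$. Put $N=1+\max_{j\le\ell}\|D^jw\|_\infty$. Averaging Taylor's formula over the centred ball of volume $\eta^{d/2}$ gives

$$\eta^{-d/2}\int w^+\ge w(0)+\sigma\eta\,\Delta w(0)-CN\eta^{\min(\beta,3)/2}.$$

Consequently,

$$0\le I_\eta(w)\le-\sigma\Delta w(0)-\int w^-+CN\eta^{(\min(\beta,3)-2)/2}.\tag{A.3}$$

This gives $\int w^-\le CN$. The inequality $I_\eta(w)\ge0$ also gives $w(0)\ge0$ and $\int w^+\le\eta^{d/2}N$. Lemma 1(a) now yields $N\le CN^{\beta/(\beta+d)}$. Hence $N$ is bounded as $\eta\to0$, and so is $\Phi(\eta)$.

Take a sequence $\eta\to0$ along which $\Phi$ tends to its upper limit. By the Arzelà–Ascoli theorem we may assume that $-w_\eta\to g$ locally in $C^\ell$, where $\ell\ge2$. Then $|g|_\beta\le1$. We have $g\ge0$ because $\int w_\eta^+\to0$, and then $g(0)=0$ because $w_\eta(0)\ge0$. By Fatou's lemma and (A.3), $g$ is integrable and

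$$\limsup_{\eta\to0}\Phi(\eta)\le\sigma\Delta g(0)-\int g .$$

Truncating $g$ by Lemma 1(a) shows that the right side is at most $\kappa$.

*Lower limit.* If $g$ is admissible in (3.1) and $\Delta g(0)>0$, then $S_Hg$ has positive objective value for small $H$. Hence $\kappa>0$.

Now let $g$ be any admissible function with positive objective value. Averaging over rotations preserves admissibility and this value. We may thus assume that $g(x)=q|x|^2/2+o(|x|^2)$, where $q=\Delta g(0)/d>0$. Choose a cutoff $\chi$ supported where $g(x)\ge q|x|^2/4$, and put

$$a=q\,\omega_d^{-2/d}/2,\qquad w^\eta=\eta a\chi-g.\tag{A.4}$$

Then $|w^\eta|_\beta\le1+O(\eta)$ and $(w^\eta)^-\le g$. Substituting $x=\sqrt\eta\,y$ and using dominated convergence, we get

$$\eta^{-1-d/2}\int(w^\eta)^+\to\int(a-q|y|^2/2)^+\,dy=\frac{2a}{d+2}.$$

Therefore

$$\liminf_{\eta\to0} I_\eta(w^\eta)\ge\frac{ad}{d+2}-\int g=\sigma\Delta g(0)-\int g.$$

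Dividing $w^\eta$ by $\max(1,|w^\eta|_\beta)$ proves that $\liminf\Phi\ge\kappa$. In particular, $\kappa$ is finite.

(d) Pass to a subsequence on which $\varepsilon_n=c_n/M_n$ converges to some $\varepsilon$. If $\varepsilon>0$ or $\beta\le2$, choose $w\in\mathcal W$ with $J_{1,\varepsilon}(w)>(1-\delta)b(\varepsilon)$. By continuity and (A.1), its dilation by $H=M_n^{-1/d}$ works for large $n$.

Otherwise, choose $g$ in (3.1) with objective value greater than $(1-\delta)\kappa$. Take the normalized functions (A.4) with $\eta_n=\varepsilon_n^{2/(d+2)}$, whose supports lie in a fixed ball. Dilate them by $H_n=(\eta_n/c_n)^{1/d}$, which tends to zero. Since $M_nH_n^d=\eta_n^{-d/2}$ and $c_nH_n^d=\eta_n$, the conclusion follows from (A.1) and the proof of (c). □

**Lemma 3.** *We have $0<\Gamma<\infty$, and $n^{2s/(2s+d)}\rho_n$ converges to the right side of (3.2). In particular, $\rho_n=O(n^{-\beta/(\beta+d)})$.*

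**Proof.** Let $G(v)=\inf\{B(M,c):M(A+c)=v\}$. We claim that $v^{s/d}G(v)\to\Gamma$ as $v\to\infty$. Write $\varepsilon=c/M=c(A+c)/v$.

In range I, (A.1) gives

$$v^{s/d}B(M,c)=(A+c)^{\beta/d}\,b(\varepsilon).$$

This equals $\Gamma$ at $c=0$. Since $\inf b>0$, nearly minimizing values of $c$ stay bounded. For these values $b(\varepsilon)\to\kappa$, which proves the claim.

In the other two ranges $b(0)=\infty$, so we may assume $c>0$. In range II we have $\nu=(\beta-s)/d$, and

$$v^{s/d}B(M,c)=(A+c)^{s/d}c^{-\nu}\cdot\varepsilon^\nu b(\varepsilon).$$

By Lemma 2, the last factor is bounded away from zero on $(0,\infty)$. Since $0<\nu<s/d$, the first factor tends to infinity as $c\to0$ or $c\to\infty$, and it is minimal at $c_*$. Thus nearly minimizing values of $c$ stay in a compact subset of $(0,\infty)$. On such a set, $\varepsilon^\nu b(\varepsilon)\to\kappa$ uniformly.

In range III,

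$$v^{s/d}B(M,c)=(1+A/c)^{\beta/(2d)}\,\varepsilon^{\beta/(2d)}b(\varepsilon)\ge\Gamma .$$

For fixed $\varepsilon$, the first factor tends to one as $v\to\infty$, which proves the claim. The condition $(d-2)\beta\ge4d$ is equivalent to $\nu\ge\beta/(2d)$, so $\Gamma>0$ by Lemma 2(a) and (c).

Finally, $\rho_n=\inf_v\{L^2G(v)^2+v/n\}$ and $G(v)\ge(\inf b)(A/v)^{\beta/d}$. Nearly minimizing values of $v$ therefore tend to infinity, and

$$\rho_n\sim\min_{v>0}\{L^2\Gamma^2v^{-2s/d}+v/n\}.$$

The minimum is attained at $v=(2sL^2\Gamma^2n/d)^{d/(2s+d)}$ and has the stated value. The last assertion holds because $s\ge\beta/2$. □

The next lemma shows that a squared bias and a variance add up even when $\psi$ is nonlinear.

**Lemma 4.** *Assume (C1) and fix $0<\delta<\min(1,L,A/5)$. There are $L'\in(L-\delta,L)$, $r_0>0$ and a compactly supported density $f_0$, with $a_0:=f_0(0)>A-\delta$, having the following property.*

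*Let $f_1$ be any translate of $f_0$ that vanishes on the unit ball. Suppose $(\varphi,\psi)$ has maximal risk $\mathcal R<\delta^2/4$ on $\mathcal F$, and put $p_i=\int\varphi f_i$. Then $p_0\ne p_1$. If $p_0>p_1$, define $M$, $c$ and $K$ by*

$$M+c=\frac{a_0}{p_0-p_1},\qquad c=(M+c)p_1,\qquad K=(M+c)\varphi-c .$$

*Then $c\ge0$, $M\ge a_0$, and every $w\in\mathcal W$ supported in $\{|x|\le r_0\}$ satisfies*

$$\mathcal R\ge L'^2\Big(w(0)-\int Kw\Big)^2+\Big(\frac nv+\frac{4\pi^2}{\delta^2}\Big)^{-1},\tag{A.5}$$

*where $v=(A-3\delta+c)(M-A+2\delta)$.*

**Proof.** Take $f_0$ from Lemma 1(c) with $A'=A-\delta$, and choose $L'$ with $\max(|f_0|_\beta,L-\delta)<L'<L$. For $t\in[A-4\delta,A-\delta]$ and $w\in\mathcal W$ supported in $\{|x|\le r_0\}$, put

$$f^t=\frac t{a_0}f_0+\Big(1-\frac t{a_0}\Big)f_1,\qquad f^{t,w}=f^t+L'\Big(w-f_1\int w\Big).$$

We first check that $f^{t,w}\in\mathcal F$ when $r_0$ is small, uniformly in $t$, $w$ and $f_1$. Its integral is one. We have $\|w\|_\infty\le Cr_0^\beta$ and $\|D^\ell w\|_\infty\le(2r_0)^\alpha$. The coefficients of $f_0$ and $f_1$ in $f^t$ are bounded away from zero, and $f_0$ is positive near the origin. Hence $f^{t,w}\ge0$ for small $r_0$. We may also arrange that $L'\|w\|_\infty\le\delta/2$, so that $f^{t,w}(0)\le A$.

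The derivative $D^\ell f^t$ is constant on a fixed centred ball of radius $r_1\le1$. Consider the Hölder quotient of $D^\ell(f^t+L'w)$ at two points. It is at most $L'$ if both lie in this ball, or if both lie outside the support of $w$. Otherwise the points are at distance at least $r_1-r_0$, and the quotient is at most

$$L'+L'\Big(\frac{2r_0}{r_1-r_0}\Big)^\alpha .$$

The term $L'f_1\int w$ has seminorm $O(r_0^{\beta+d})$. Thus $|f^{t,w}|_\beta\le L$ for small $r_0$.

If $p_0=p_1$, the count has the same law under all $f^t$. Since $f^t(0)=t$, this forces $\mathcal R\ge(3\delta/2)^2$, a contradiction. Suppose now that $p_0>p_1$. The definitions give $c\ge0$, $M\ge a_0$, $\int Kf_1=0$ and $\int Kf^t=t$.

Put $e=L'(w(0)-\int Kw)$, and assume first that $|e|\le\delta/2$. Then $|L'\int Kw|\le\delta$. For $m\in[A-3\delta,A-2\delta]$, set

$$t_\pm=m\mp L'\int Kw,\qquad g_\pm=f^{t_\pm,\pm w}.$$

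Both densities belong to $\mathcal F$, and

$$\int Kg_\pm=m,\qquad g_\pm(0)=m\pm e .$$

Under both, the count has law $\mathcal B(n,(m+c)/(M+c))$. Write $\mathbb E_m$ for expectation under this law. Averaging the two risks gives

$$\mathcal R\ge e^2+\mathbb E_m\big(\psi(\tau_n)-m\big)^2 .$$

The Fisher information about $m$ is $n/((m+c)(M-m))\le n/v$. The van Trees inequality proves (A.5).

If some $w$ had $|e|>\delta/2$, a smaller multiple of it would have $|e|=\delta/2$. The preceding argument would give $\mathcal R\ge\delta^2/4$, so this case does not occur. □

**Proof of Theorem 1.** By Lemma 3, it suffices to prove that $R_n\sim\rho_n$, with an estimator of the stated form.

*Upper bound.* Choose $(M,c)=(M_n,c_n)$ attaining $\rho_n$ up to a factor $1+o(1)$, and write $B=B(M,c)$. Then $B\to0$, and $M\to\infty$ by (A.1) and Lemma 2(a).

The set $\mathcal K=\{K\in L^\infty:-c\le K\le M\}$ is convex and weak-star compact. For every $w\in\mathcal W$,

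$$\min_{K\in\mathcal K}\Big(w(0)-\int Kw\Big)=J_{M,c}(w).$$

By the minimax theorem and the symmetry of $\mathcal W$, some $K\in\mathcal K$ satisfies $|\int Kw-w(0)|\le B$ on $\mathcal W$. Apply this to normalized truncations of $f\in\mathcal F$. Lemma 1(a) and dominated convergence give

$$|m-f(0)|\le LB,\qquad m:=\int Kf .$$

Take $\varphi=(K+c)/(M+c)$. The estimator $(M+c)\tau_n/n-c$ has mean $m$ and variance $(m+c)(M-m)/n$. Its maximal risk is therefore at most

$$L^2B^2+\frac{(A+c+LB)(M+LB)}n=(1+o(1))\rho_n.\tag{A.6}$$

*Lower bound.* Work along a subsequence on which $R_n/\rho_n$ tends to its lower limit. Choose $(\varphi_n,\psi_n)$ with maximal risk $\mathcal R_n\le R_n+o(\rho_n)$. By (A.6), $\mathcal R_n\le2\rho_n$ for large $n$.

Fix $\delta$ and $f_1$ as in Lemma 4. Replacing $\varphi_n$ by $1-\varphi_n$ and $\psi_n$ by $\psi_n(n-\cdot)$ if necessary, we may assume $p_0>p_1$. Let $M_n,c_n,K_n,v_n$ now denote the quantities in that lemma. Since $-c_n\le K_n\le M_n$,

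$$w(0)-\int K_nw\ge J_{M_n,c_n}(w).\tag{A.7}$$

We first show that $M_n\to\infty$ and $c_n=O(M_n)$. Fix $H_0$ such that $S_{H_0}w^\circ$ is supported in $\{|x|\le r_0\}$, and put $H=\min(H_0,M_n^{-1/d})$. By (A.1), $J_{M_n,c_n}(S_Hw^\circ)\ge H^\beta J_{1,0}(w^\circ)$. Hence (A.5) and (A.7) give $H^{2\beta}\le C\rho_n$. For large $n$, it follows that

$$M_n\ge C^{-1}\rho_n^{-d/(2\beta)}\to\infty .$$

The second term of (A.5) is at most $2\rho_n$, which tends to zero. It therefore equals $(1+o(1))v_n/n$, and $M_nc_n\le Cn\rho_n$. By Lemma 3,

$$c_n/M_n\le Cn\rho_n^{1+d/\beta}\le C .$$

Put $c_n'=c_n+\delta$. Along a further subsequence, Lemma 2(d) provides $w_n\in\mathcal W$, eventually supported in $\{|x|\le r_0\}$, with

$$J_{M_n,c_n}(w_n)\ge J_{M_n,c_n'}(w_n)\ge(1-\delta)B(M_n,c_n').$$

Also,

$$v_n\ge(1-o(1))\,\frac{A-3\delta}{A+\delta}\,M_n(A+c_n').$$

Substituting these bounds in (A.5) and using the definition of $\rho_n$, we obtain

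$$\liminf_{n\to\infty}\frac{R_n}{\rho_n}\ge\min\Big\{(1-\delta)^2\Big(1-\frac\delta L\Big)^2,\ \frac{A-3\delta}{A+\delta}\Big\}.$$

Let $\delta\downarrow0$. □

**Proof of Theorem 2.** (i) By (A.2), the upper bound above may use $c=0$ and $K=M\mathbb 1_U$. The stated $M_n$ is the minimizing value of $v/A$ in Lemma 3. Thus (A.6) applies.

(ii) By Lemma 1(a), densities in $\mathcal F$ and their second derivatives are uniformly bounded. Counting the observations in a centred ball of radius $h$ gives risk $O(h^4+1/(nh^d))$. Taking $h=n^{-1/(4+d)}$ proves the upper bound.

For the lower bound, fix $\delta$ in Lemma 4, and let $\varphi$ satisfy (C2). We may assume $\mathcal R<\delta^2/4$. Keep $n$, $\varphi$ and $\psi$ fixed, and translate $f_1$ to infinity. Then $p_1\to\inf\varphi\le p_0$.

If $p_0=\inf\varphi$, the laws of the count under $f^{A-4\delta}$ and $f^{A-\delta}$ have a common limit. This forces $\mathcal R\ge(3\delta/2)^2$, which is impossible. Hence $p_0>\inf\varphi$, and $M$, $c$ and $K$ converge. Their limits satisfy (A.5), and

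$$0\le K=(M+c)(\varphi-\inf\varphi)\le M .$$

Let $\chi$ be a cutoff supported in $\{|x|\le r_0\}$. For a fixed constant $C_0$, the function $w(x)=\chi(x)(h^2-|x|^2)/C_0$ belongs to $\mathcal W$ for all $h\le1$. With $h=\min(1,(2M\omega_d)^{-1/d})$,

$$w(0)-\int Kw\ge w(0)-M\int w^+\ge\frac{h^2}{2C_0}.$$

Moreover, $v\ge M/C$ because $M>A-\delta$. By (A.5),

$$\mathcal R\ge C^{-1}\big\{\min(1,M^{-4/d})+\min(1,M/n)\big\}\ge C^{-1}n^{-4/(4+d)} .$$

The last assertion of (ii) follows because $s>2$ in ranges II and III. □

For Theorem 3 we need a version of the duality argument of Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2021). We include the proof because our model need not be compact. For densities $p$ and $q$, write

$$\Lambda(p,q)=\int\frac{(p-q)^2}{p+q}=\max_{|a|\le1}\int\{2a(p-q)-a^2(p+q)\},$$

where the maximum is over measurable functions.

**Lemma 5.** *Assume (C3), and let $p\mapsto\bar p$ be an affine map from $\mathcal P$ to densities on a $\sigma$-finite measure space. For $\mu\ge1$, put*

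$$\Omega=\sup\{T(p)-T(q):\ p,q\in\mathcal P,\ \Lambda(\bar p,\bar q)\le1/\mu\}.$$

*Every estimator of $T(p)$ from $\lfloor\mu\rfloor$ independent draws from $\bar p$ has maximal risk at least $\Omega^2/16$. If $\Omega<\infty$, there are a measurable function $a$ with $|a|\le1$ and a number $t_0$ such that, for all $p\in\mathcal P$,*

$$\Big|t_0+2\mu\Omega\int a\bar p-T(p)\Big|\le\frac\Omega2,\qquad\int a^2\bar p\le\frac1{2\mu}.$$

**Proof.** Suppose $\Lambda(\bar p,\bar q)\le1/\mu$. Then $\int\sqrt{\bar p\bar q}\ge1-1/(2\mu)$, so the product densities $P$ and $Q$ satisfy $\int\sqrt{PQ}\ge1/2$. By pointwise minimization and the Cauchy–Schwarz inequality, the sum of the two risks is at least

$$(T(p)-T(q))^2\int\frac{PQ}{P+Q}\ge\frac{(T(p)-T(q))^2}{8}.$$

This proves the first assertion.

If $\Lambda(\bar p,\bar q)>1/\mu$, move from $q$ towards $p$ by the fraction $1/(\mu\Lambda(\bar p,\bar q))$. By convexity of $\Lambda$, the resulting density and $q$ are admissible in the definition of $\Omega$. Hence, for all $p,q\in\mathcal P$,

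$$T(p)-T(q)\le\Omega+\mu\Omega\,\Lambda(\bar p,\bar q).$$

If $\Omega=0$, then $T$ is constant and we take $a=0$. Otherwise, apply the minimax theorem on the unit ball of $L^\infty$, where $a\mapsto\int a^2(\bar p+\bar q)$ is convex and weak-star lower semicontinuous. It gives one function $a$ such that, for all $p,q$,

$$T(p)-T(q)-2\mu\Omega\int a(\bar p-\bar q)+\mu\Omega\int a^2(\bar p+\bar q)\le\Omega .$$

Taking $p=q$ gives the second moment bound. Dropping the quadratic term shows that $T(p)-2\mu\Omega\int a\bar p$ ranges over an interval of length at most $\Omega$. Let $t_0$ be its midpoint. □

**Proof of Theorem 3.** *Upper bound.* Put $\theta=n^{1/k}$ and $\mu=n/\theta=\theta^{k-1}$. Apply Lemma 5 with $\bar p=p$. We may assume $\Omega<\infty$.

We use unbiased random rounding (see, e.g., Suresh et al., 2017) on a geometric grid, a spacing used for testing by Pensia et al. (2024). The grid consists of the points $\pm\theta^{-i}$, $0\le i<\lfloor k/2\rfloor$, together with zero when $k$ is odd. Round $a(X)$ to one of the two adjacent grid points so that the result $Z$ satisfies $\mathbb E[Z\mid X]=a(X)$. This defines a fuzzy partition with at most $k$ cells.

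Let $z$ be the smallest positive grid point. If $|a(X)|\ge z$, then $\mathbb E[Z^2\mid X]\le\theta a(X)^2$. If $|a(X)|<z$ and $k$ is even, then $Z^2=z^2=\theta/\mu$. If $|a(X)|<z$ and $k$ is odd, then

$$\mathbb E[Z^2\mid X]=z|a(X)|\le\theta a(X)^2+z^2/\theta=\theta a(X)^2+\theta/\mu .$$

Thus $\mathbb E_pZ^2\le3\theta/(2\mu)$. The estimator $t_0+2\mu\Omega\,n^{-1}\sum_iZ_i$ is a function of the counts, and its risk is at most

$$\frac{\Omega^2}4+\frac{4\mu^2\Omega^2}n\cdot\frac{3\theta}{2\mu}=\frac{25}4\Omega^2\le100\,R^*_{\lfloor\mu\rfloor}(T).$$

*Sharpness.* The sample mean gives $R_m^*(T)\le1/m$. Fix a partition with $k$ cells and an estimator with maximal risk $r^2$. We may assume $r\le1/32$, since otherwise the claimed bound holds. Lemma 5, applied to the laws on $\{-1,1\}$ with means $\pm(2n)^{-1/2}$, gives $r^2\ge R_n^*(T)\ge1/(8n)$.

Now apply Lemma 5 with $\mu=n$ and with $\bar p$ the law of the cell label. Then $\Omega\le4r$. We obtain a function $Y=t_0+2n\Omega a$ of the label, taking at most $k$ values, such that for all $p\in\mathcal P$,

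$$|\mathbb E_pY-T(p)|\le2r,\qquad\mathbb E_pY^2\le32nr^2+4\le W:=64nr^2 .$$

For a nonzero integer $x$, use the laws $\delta_0$ and $(1-x^{-2})\delta_0+x^{-2}\delta_x$. They give

$$\big|\mathbb E[Y\mid X=x]-x\big|\le4rx^2,\qquad\mathbb E[Y^2\mid X=x]\le Wx^2 .$$

If $1\le x\le1/(8r)$, the first inequality implies $\mathbb E[Y\mathbb 1\{Y>x/4\}\mid X=x]\ge x/4$. The second then shows that

$$Y\text{ takes a value in }(x/4,\ 4Wx].\tag{A.8}$$

The same statement holds for $-Y$.

Let $j$ be the number of values of $Y$ greater than one, and let $u$ be the smallest of them. Define $j'$ and $u'$ in the same way for $-Y$. Taking $x=4$ in (A.8) shows that $j,j'\ge1$ and $u,u'\le16W$. If $y\in(1,1/(40r)]$ is a value of $Y$, taking $x=\lceil4y\rceil$ gives another value in $(y,20Wy]$. Iterating this for both $Y$ and $-Y$, we find

$$uu'(20W)^{j+j'-2}\ge(40r)^{-2}.\tag{A.9}$$

If $Y$ has a value in $[-1,1]$, then $j+j'\le k-1$ and $uu'\le(20W)^2$. Otherwise $j+j'\le k$ and $(Y-u)(Y+u')\ge0$. Taking expectations under $\delta_0$ then gives $uu'\le W+32Wr\le20W$. In both cases the left side of (A.9) is at most $(20W)^{k-1}$. Hence

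$$1\le1600r^2(1280nr^2)^{k-1}\le(1600r^2)^kn^{k-1},$$

which is the claimed lower bound. □

## References

Acharya, J., Canonne, C. L., Singh, A. V. and Tyagi, H. (2021). Optimal rates for nonparametric density estimation under communication constraints. arXiv:2107.10078.

Chen, H. and Varshney, P. K. (2010). Performance limit for distributed estimation systems with identical one-bit quantizers. *IEEE Transactions on Signal Processing* **58**, 466–471.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *The Annals of Statistics* **19**, 633–667 and 668–701.

Fajardo, J. A. (2014). A criterion for the fuzzy set estimation of the density function. *Brazilian Journal of Probability and Statistics* **28**, 301–312.

Fajardo, J. A., Ríos, R. R. and Rodríguez, L. A. (2012). Properties of convergence of a fuzzy set estimator of the density function. *Brazilian Journal of Probability and Statistics* **26**, 208–217.

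Falk, M. and Liese, F. (1998). LAN of thinned empirical processes with an application to fuzzy set density estimation. *Extremes* **1**, 323–349.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* **39**, 42–47.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *The Annals of Statistics* **37**, 2278–2300.

Kar, S., Chen, H. and Varshney, P. K. (2012). Optimal identical binary quantizer design for distributed estimation. arXiv:1205.6907.

Lau, I. and Scarlett, J. (2026). Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796.

Pensia, A., Jog, V. and Loh, P.-L. (2024). Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory* **70**, 389–414.

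Polyanskiy, Y. and Wu, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rohde, A. and Steinberger, L. (2020). Geometrizing rates of convergence under local differential privacy constraints. *The Annals of Statistics* **48**, 2646–2670.

Sacks, J. and Ylvisaker, D. (1981). Asymptotically optimum kernels for density estimation at a point. *The Annals of Statistics* **9**, 334–346.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics* **8**, 1348–1360.

Suresh, A. T., Yu, F. X., Kumar, S. and McMahan, H. B. (2017). Distributed mean estimation with limited communication. In *Proceedings of the 34th International Conference on Machine Learning*. arXiv:1611.00429.
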